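# On the smoothness that makes the rank condition necessary for nonlinear state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state-space models $\phi_{k+1}=F(\phi_k,\alpha(\phi_k,U_{k+1}))$ whose state and noise lie in manifolds of dimensions $n$ and $p$. Their irreducibility is usually deduced from a rank condition on the underlying control model. This condition is known to be necessary for accessibility when $F$ is infinitely differentiable, by an argument that needs more derivatives at each additional time step. We prove that finitely many derivatives suffice for all horizons, and that the least such number is $n^2/2+O(n)$ for fixed $p$. The upper bound follows from an estimate of the Hausdorff dimension of reachable sets that is uniform in time. The lower bound comes from uniformly ergodic chains that fill a cube although the rank condition fails.

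## 1 Introduction

Let a Markov chain on an $n$-dimensional manifold $\mathsf X$ be given by
$$\phi_{k+1}=F(\phi_k,\alpha(\phi_k,U_{k+1})),\tag{1.1}$$
where the $U_k$ are i.i.d. and the measurable map $\alpha$ takes values in a $p$-dimensional manifold $\mathsf W$. Treating the values of $\alpha$ as controls gives a deterministic system, with $k$-step transition maps $S_x^k:\mathsf W^k\to\mathsf X$. The *rank condition* asks that one of these maps be a submersion at some admissible control.

This condition underlies the irreducibility criteria of Meyn and Caines [11], presented in [12, Chapter 7], where $F$ is $C^\infty$. Chotard and Auger [2] extended the criteria to $C^1$ maps. Gissler, Durmus and Auger [4] extended them to locally Lipschitz maps on manifolds, with applications to CMA-ES that are continued in [5].

The converse has not followed these extensions. That accessibility implies the rank condition is proved in [2, Proposition 3.7] and [4, Proposition 4.11] only for $F\in C^\infty$, as in the earlier literature [9, 12]. The proof applies Sard's theorem to $S_x^k$, a function of $kp$ variables. It therefore requires $kp-n+1$ derivatives, with no bound on $k$.

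For general maps, a requirement growing with the number of variables is unavoidable. Kaufman [10] mapped a cube onto a square by a $C^1$ map of rank at most one. Such maps exist with any finite smoothness when there are enough variables; see [1], and [6] for related constructions. In continuous time, on the other hand, Grasse [7] showed that accessibility and its full-rank version agree for $C^1$ vector fields. There the flows are diffeomorphisms, whereas $F(\cdot,w)$ need not be invertible.

We ask how many derivatives of $F$ make the rank condition necessary. We have not found this question in the literature. We show that the number is finite and grows like $n^2/2$. With that much smoothness, the sufficient conditions of [4] characterize irreducibility with respect to a nonsingular measure.

Section 2 gives the setting and the main results, and Section 3 their consequences for Markov chains. The proofs are in Section 4, except for an adaptation of Kaufman's construction, which is in the appendix.

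## 2 Main results

### 2.1 The model and assumptions

The manifolds $\mathsf X$ and $\mathsf W$ are smooth, second countable and equipped with Riemannian metrics, and $n,p\ge1$. A set is *negligible* if it has zero volume. A measure is *nonsingular* if it is not carried by a negligible set. We write $\mathcal H^s$ for Hausdorff measure and $P$ for the kernel of (1.1). Throughout, $r\ge1$ is an integer.

**H1.** For each $x$, the variable $\alpha(x,U_1)$ has a density $p_x$ with respect to the volume of $\mathsf W$, and $(x,w)\mapsto p_x(w)$ is lower semicontinuous.

**H2($r$).** The map $F:\mathsf X\times\mathsf W\to\mathsf X$ is of class $C^r$.

We use the notation of [4]. Set $S_x^0=x$ and $S_x^k(w_{1:k})=F(S_x^{k-1}(w_{1:k-1}),w_k)$. The control set $\mathcal O_x^k$ is the open set of those $w_{1:k}$ with $p_{S_x^{i-1}(w_{1:i-1})}(w_i)>0$ for all $i\le k$. Define
$$A_+^k(x)=S_x^k(\mathcal O_x^k),\qquad A_+(x)=\bigcup_{k\ge0}A_+^k(x),\qquad \rho_k(x)=\max_{\mathcal O_x^k}\operatorname{rank}DS_x^k .$$
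The set $A_+^k(x)$ is $\sigma$-compact and carries $P^k(x,\cdot)$. The model is *forward accessible* if every $A_+(x)$ has nonempty interior. The rank condition at $x$ is
$$\rho_k(x)=n\quad\text{for some }k\ge1.\tag{$\mathrm R_x$}$$
For $C^1$ maps, it coincides with the controllability condition of [4].

A state is *globally attracting* if each of its neighborhoods meets $A_+(y)$ for every $y$. It is *steadily attracting* if, for every $y$, each of its neighborhoods meets $A_+^k(y)$ for all large $k$.

### 2.2 Main results

Let $r_*(n,p)$ be the least $r$ such that every forward accessible model satisfying H1 and H2($r$) satisfies $(\mathrm R_x)$ at every $x$.

**Theorem 2.1.** *For $n\ge2$ and $p\ge1$,*
$$\max\left\{\binom{n-2}{2},\ \frac{n+p}{2}\right\}\ \le\ r_*(n,p)\ \le\ r_0(n,p):=\binom{n-1}{2}+(n-1)p+1 .$$

Thus $r_*(n,p)=n^2/2+O(n)$ for fixed $p$, and $r_*(2,1)=2$. One derivative never suffices when $n\ge2$. We do not determine the exact value in general, nor whether the term of order $np$ is needed.

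The upper bound comes from a statement valid for every $r$. For $0\le\rho\le n-1$, put
$$m_\rho=1+\sum_{s=1}^{\rho}(n+p-s-1),\qquad\text{so that}\quad m_{n-1}=r_0(n,p).$$

**Theorem 2.2.** *Assume H1 and H2($r$). If $\rho_k(x)\le\rho\le n-1$, then*
$$\mathcal H^{\rho+m_\rho/r}\big(A_+^k(x)\big)=0 .$$
*In particular, if $r\ge r_0(n,p)$ and $(\mathrm R_x)$ fails, then $A_+(x)$ is negligible.*

Applied directly to $S_x^k$, the Sard–Federer theorem gives the exponent $\rho+(kp-\rho)/r$. The exponent above does not depend on $k$. The next theorem shows that it is nearly optimal, and gives the lower bound in Theorem 2.1. Put
$$\ell_\rho=\sum_{s=1}^\rho(n-s-2)=m_\rho-1-\rho(p+1).$$

**Theorem 2.3.** *In each case below there is a model with $\mathsf X=\mathbb R^n$, $\mathsf W=\mathbb R^p$ and $\alpha(x,u)=u$ that satisfies H1 and H2($r$) and has the stated properties.*

*(i) Let $n\ge2$ and $r<\max\{\binom{n-2}{2},\frac{n+p}2\}$. The model is forward accessible, and there are $k\ge1$, $\varepsilon>0$ and a unit cube $\mathsf C$ such that*
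$$P^k(x,\cdot)\ge\varepsilon\operatorname{Leb}(\cdot\cap\mathsf C)\quad\text{for all }x.\tag{2.1}$$
*However, $(\mathrm R_x)$ fails at $x=0$ and at every globally attracting state.*

*(ii) Let $1\le\rho\le n-3$ and $\varepsilon>0$, with $r$ arbitrary. For some $k$,*
$$\rho_k(0)\le\rho\qquad\text{and}\qquad\dim_{\mathrm H}A_+^k(0)\ge\rho+\min\{1,\ell_\rho/r\}-\varepsilon .$$

By (2.1), the whole space is small. The chain in (i) is therefore an aperiodic, uniformly ergodic T-chain [12, Theorem 16.0.2], irreducible with respect to Lebesgue measure on $\mathsf C$. By (ii), no finite smoothness forces the dimension of a reachable set to equal the maximal rank.

## 3 Applications

### 3.1 Necessity of the verifiable conditions

We recall three facts that hold under H1 and H2(1).

* **(F1)** If $\rho_k(x)=n$, there are $c>0$, a neighborhood $U$ of $x$ and a nonempty open set $V$ such that $P^k(y,\cdot)\ge c\operatorname{vol}(\cdot\cap V)$ for all $y\in U$ [11, Lemma 3.0; 4, proof of Proposition 4.12].
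* **(F2)** If the rank condition holds at a globally attracting state, it holds at every state [4, Proposition 4.7].
* **(F3)** Suppose the rank condition holds at every state. Then $P$ is $\varphi$-irreducible if and only if there is a globally attracting state. It is $\varphi$-irreducible and aperiodic if and only if there is a steadily attracting state [4, Theorems 4.15 and 4.17].

**Theorem 3.1.** *Assume H1 and H2($r$) with $r\ge r_0(n,p)$.*

*(i) $P$ has a nonsingular irreducibility measure if and only if the rank condition holds at some globally attracting state.*

*(ii) $P$ has such a measure and is aperiodic if and only if the rank condition holds at some steadily attracting state.*

*Proof.* An irreducibility measure is carried by $A_+(x)$, for every $x$. If it is nonsingular, no $A_+(x)$ is negligible. Theorem 2.2 then gives $(\mathrm R_x)$ everywhere, and (F3) provides the required attracting state.

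Conversely, suppose the rank condition holds at a globally attracting state, and take $U,V$ from (F1). The set $U$ is reached with positive probability from every state [4, Corollary 4.3]. Hence $\operatorname{vol}(\cdot\cap V)$ is an irreducibility measure. If the state is steadily attracting, (F2) and (F3) give aperiodicity. ∎

Both equivalences fail in the range of Theorem 2.3(i).

### 3.2 An instructive example: a random walk

Theorem 2.2 uses a rank bound on an open set of controls. It cannot be extended to a bound on the critical values of $S_x^k$.

To see this, fix $r$ and an integer $B>4^r$. Take $F(x,w)=x+g(w)$ on $\mathbb R$ with Gaussian noise, where $g=\sum_{i\ge1}B^{-i}\sigma_i$ and the $\sigma_i$ are defined in Section 4.1. Then $g$ is $C^r$. Its derivative vanishes on a set whose image contains all numbers $\sum_i d_iB^{-i}$ with $d_i\in\{0,1\}$. Every point of $[0,1]$ is a sum of $B-1$ such numbers, and so is a critical value of $S_0^{B-1}$. This use of sums of Cantor sets is classical [8].

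## 4 Proofs

### 4.1 Preliminary results

We use the following form of Sard's theorem.

**Theorem 4.1** (Federer [3, Theorem 3.4.3]). *Let $\delta>\rho\ge0$ be integers, and let $G$ be a $C^r$ map from an open subset of $\mathbb R^\delta$ to $\mathbb R^d$. Then $G(\{\operatorname{rank}DG\le\rho\})$ is $\mathcal H^{\rho+(\delta-\rho)/r}$-null.*

By taking charts and adding dummy variables, the same conclusion holds for maps defined on a $C^r$ submanifold of dimension at most $\delta$.

The examples need Cantor sets of positive measure. Let $M\ge2$. Starting from $[0,1]$, cut each interval of generation $i-1$ into $M$ equal closed intervals separated by gaps of length $(2M)^{-i}$. The limit set $\mathsf D_M$ has measure $1/M$. The $i$-th *digit* of a point is the position, in $\{0,\dots,M-1\}$, of its generation-$i$ interval within the preceding one. Under the uniform law on $\mathsf D_M$, the digits are i.i.d. and uniform.

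For $M=2$, let $V_i$ be the open $4^{-i}/3$-neighborhood of the union of the intervals of generation $i$. Its components are at distance at least $4^{-i}/3$ from one another. Mollifying indicator functions gives smooth $\sigma_i,\omega_i:\mathbb R\to[0,1]$ such that:

* $\sigma_i$ is constant on each component of $V_i$, equal to the corresponding $i$-th digit;
* $\omega_i=0$ on $\mathsf D_2$, and $\omega_i=1$ outside $V_i$;
* for each $\nu$, the derivatives of order $\nu$ of $\sigma_i$ and $\omega_i$ are $O(4^{i\nu})$.

Consequently, $\sum_iB^{-i}\sigma_i$ and $\sum_iB^{-i}\omega_i$ are $C^r$ when $B>4^r$.

### 4.2 Proof of the upper bound

We show that every reachable point is a critical value of one of countably many maps, each involving at most $\rho$ instants of the trajectory. Theorem 4.1 is then applied to these maps.

#### 4.2.1 Reduction to scalar controls

Put $N=n+p$. A *cascade* is a list of $C^r$ maps $f_1,\dots,f_K$, where $f_i$ sends an open subset of $\mathbb R^{n_{i-1}}\times\mathbb R$ to $\mathbb R^{n_i}$ and all $n_i\le N-1$. Its states are
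$$Z_0=0,\qquad Z_i(u_{1:i})=f_i\big(Z_{i-1}(u_{1:i-1}),u_i\big).$$

Near any point of $\mathcal O_x^k$, the map $S_x^k$ is the last state of a cascade with $K=kp$. Indeed, choose charts around the successive controls and states, the chart at $x$ sending $x$ to $0$. Read the coordinates of the controls one at a time. If $p\nmid i$, let $f_i$ be the identity, which stores the new coordinate. If $p\mid i$, let $f_i$ be $F$ written in the charts.

Countably many such neighborhoods cover $\mathcal O_x^k$. It is therefore enough to prove the following.

**Proposition 4.2.** *If $\operatorname{rank}DZ_K\le\rho\le n-1$ on an open set $\Omega$, then $\mathcal H^{\rho+m_\rho/r}(Z_K(\Omega))=0$.*

#### 4.2.2 A countable family of relations

Let $\mathcal F$ be the smallest family of $C^r$ maps, defined on open subsets of Euclidean spaces, with the following properties.

1. It contains $f_1,\dots,f_K$ and all affine maps with rational coefficients.
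2. It is closed under composition and under pairing $(g,g')$, on the natural domains.
3. Let $g\in\mathcal F$ be real-valued, and let $Q\times I$ be an open box with rational vertices in its domain, with $I\subset\mathbb R$. If $\partial_tg(z,t)\ne0$ on $Q\times I$ and each $g(z,\cdot)$, $z\in Q$, has a zero $\tau(z)\in I$, then $\tau\in\mathcal F$.

This family is countable. For $a\in\mathbb R^q$, define
$$T(a)=\bigcap\{\ker Dg(a):\ g\in\mathcal F,\ g(a)=0\}.$$
Similar spaces of derivations are used in model theory to study implicit definability [13]. We need three properties.

* **(T1)** If $g\in\mathcal F$ is defined at $a$, then $Dg(a)T(a)\subset T(g(a))$. This is the chain rule.
* **(T2)** If $y=g(a)$ with $g\in\mathcal F$ and $a$ rational, then $T(y)=\{0\}$. Indeed, $y'\mapsto y'-g(a)$ belongs to $\mathcal F$.
* **(T3)** There is a countable collection of $C^r$ submanifolds such that every $a$ lies on one whose tangent space at $a$ is $T(a)$.

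For (T3), choose real-valued $g_1,\dots,g_c\in\mathcal F$ that vanish at $a$ and whose differentials at $a$ form a basis of the annihilator of $T(a)$. Take the set where all the $g_\nu$ vanish and have independent differentials.

#### 4.2.3 Selecting the instants

Put $\delta_\rho=\rho+m_\rho$. Then $\delta_0=1$ and, for $1\le\rho\le n-1$,
$$\delta_\rho=\delta_{\rho-1}+N-\rho\ \ge\ N.\tag{4.1}$$
Fix $u$ in the domain of $Z_K$. Write $z_i=Z_i(u_{1:i})$, $v_i=(z_{i-1},u_i)$ and $v_J=(v_i)_{i\in J}$. We denote by $\operatorname{pr}$ the projection of a product onto its first factor.

**Lemma 4.3.** *Let $0\le i\le K$ and $0\le\rho\le n-1$. Let $\pi\in\mathcal F$ be defined at $z_i$, and put $y=\pi(z_i)$. Suppose that $\pi\circ Z_i$ has rank at most $\rho$ on a neighborhood of $u_{1:i}$. Then there is $J\subset\{1,\dots,i\}$ with $|J|\le\rho$ such that*
$$\dim T(y,v_J)\le\delta_\rho,\qquad \dim\operatorname{pr}T(y,v_J)\le\rho .$$

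*Proof.* We argue by induction on $i$, for all $\rho$ and $\pi$ simultaneously. If $i=0$ or $\rho=0$, then $\pi\circ Z_i$ is locally constant, so $y$ is its value at a rational point. By (T2), $J=\emptyset$ works.

Let $i,\rho\ge1$. Put $H=\pi\circ f_i$, $z=z_{i-1}$ and $t=u_i$, so that $y=H(z,t)$. Choose an open box $U\times I$ around $(u_{1:i-1},t)$ on which
$$(u',t')\mapsto H(Z_{i-1}(u'),t')\quad\text{has rank at most }\rho.\tag{4.2}$$
The map $(y',z',t')\mapsto y'-H(z',t')$ belongs to $\mathcal F$. Together with (T1), this gives, for every $J'\subset\{1,\dots,i-1\}$,
$$T(y,z,t,v_{J'})\subset\Big\{\big(DH(z,t)(\dot z,\dot t),\dot z,\dot t,\dot v\big):\ (\dot z,\dot v)\in T(z,v_{J'}),\ \dot t\in\mathbb R\Big\}.\tag{4.3}$$

*Case 1: $\operatorname{rank}DH(z,t)\le\rho$.* Take $J=\{i\}$. By (4.3) with $J'=\emptyset$, the two dimensions are at most $N\le\delta_\rho$ and $\rho$.

*Case 2: $H(z,\cdot)$ is constant near $t$.* Choose a rational $t'\in I$ with $H(z,t')=y$. The map $H(\cdot,t')$ belongs to $\mathcal F$. By (4.2), it satisfies the hypothesis at time $i-1$, with the same $\rho$ and $y$. The induction hypothesis gives $J$.

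*Case 3: neither of the above holds.* There are $t_a\in I$, $a\in\mathbb N$, with $t_a\to t$ and $\partial_tH(z,t_a)\ne0$. For each $a$, choose a component $H^{l}$ with $\partial_tH^{l}(z,t_a)\ne0$. After moving $t_a$ slightly, we may also assume that $c_a=H^l(z,t_a)$ is rational.

By property 3, there is $\tau_a\in\mathcal F$, defined near $z$, with $\tau_a(z)=t_a$ and $H^l(z',\tau_a(z'))=c_a$. Define $\pi_a\in\mathcal F$ by
$$\pi_a(z')=H(z',\tau_a(z')).$$
Then $D\pi_a\dot z=\partial_zH\dot z+(D\tau_a\dot z)\,\partial_tH$. The $l$-th component of this vector vanishes, whereas that of $\partial_tH$ does not. Hence, for $z'$ near $z$ and every subspace $V\subset\mathbb R^{n_{i-1}}$,
$$\dim DH(z',\tau_a(z'))(V\times\mathbb R)=\dim D\pi_a(z')V+1.\tag{4.4}$$

Apply (4.4) with $z'=Z_{i-1}(u')$ and $V=\operatorname{Im}DZ_{i-1}(u')$. By (4.2), the map $\pi_a\circ Z_{i-1}$ has rank at most $\rho-1$ near $u_{1:i-1}$. The induction hypothesis gives a set $J_a\subset\{1,\dots,i-1\}$ for $y_a=\pi_a(z)$. There are finitely many such sets, so we may pass to a subsequence along which $J_a=J'$ is constant.

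From now on, let $V=\operatorname{pr}T(z,v_{J'})$. This space does not depend on $a$. By (T1), we have a linear map
$$T(z,v_{J'})\to T(y_a,v_{J'}),\qquad(\dot z,\dot v)\mapsto(D\pi_a(z)\dot z,\dot v).\tag{4.5}$$
It follows that $\dim D\pi_a(z)V\le\rho-1$, and (4.4) gives $\dim DH(z,t_a)(V\times\mathbb R)\le\rho$. Rank is lower semicontinuous, so letting $a\to\infty$ yields
$$\dim DH(z,t)(V\times\mathbb R)\le\rho.\tag{4.6}$$

Since Case 1 does not hold, $\operatorname{rank}DH(z,t_a)\ge\rho+1$ for large $a$. For such $a$, (4.4) gives $\operatorname{rank}D\pi_a(z)\ge\rho$. The kernel of (4.5) then has dimension at most $N-1-\rho$, and so
$$\dim T(z,v_{J'})\le\delta_{\rho-1}+N-1-\rho.\tag{4.7}$$

Take $J=J'\cup\{i\}$. The first bound of the lemma follows from (4.3), (4.7) and (4.1). The second follows from (4.3) and (4.6). ∎

*Proof of Proposition 4.2.* Let $u\in\Omega$, and apply Lemma 4.3 with $i=K$ and $\pi$ the identity. By (T3), the point $(Z_K(u),v_J)$ lies on a manifold $\mathsf M$ from a fixed countable collection, with $\dim\mathsf M\le\delta_\rho$. At that point, $\operatorname{pr}|_{\mathsf M}$ has rank at most $\rho$. By Theorem 4.1, $Z_K(\Omega)$ is therefore contained in countably many null sets for the exponent $\rho+(\delta_\rho-\rho)/r=\rho+m_\rho/r$. ∎

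*Proof of Theorem 2.2 and of the upper bound in Theorem 2.1.* The first assertion of Theorem 2.2 follows from Proposition 4.2 and Section 4.2.1. If $(\mathrm R_x)$ fails, it applies with $\rho=n-1$ for every $k$. When $r\ge m_{n-1}$, the exponent is at most $n$. Then $A_+(x)$ is negligible, and in particular has empty interior. ∎

### 4.3 Proofs for the counterexamples

#### 4.3.1 From programs to Markov chains

A *program* is a list of $C^r$ maps $F_1,\dots,F_K:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$. Its states are $\xi_0=0$ and $\xi_k(w_{1:k})=F_k(\xi_{k-1},w_k)$. We call the program *filling* if:

* **(a)** $\operatorname{rank}D\xi_k\le n-1$ everywhere, for each $k\le K$;
* **(b)** for some compact $\mathsf D\subset[0,1]^{pK}$ of positive measure, $\xi_K$ sends the uniform law on $\mathsf D$ to the uniform law on $[0,1]^n$.

By compactness, (b) implies $\xi_K(\mathsf D)\supset[0,1]^n$.

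Any program becomes a time-homogeneous model once time is encoded in the position. Choose $R$ with $|\xi_k|<R$ on $[-1,2]^{pk}$ for all $k\le K$, and put $o_k=(3Rk,0,\dots,0)$. Let $Q=(-1,2)^p$ and $Q'=(3,6)^p$. Take a smooth function $\psi$ equal to $1$ for $|x|\le R$ and to $0$ for $|x|\ge2R$. Take a smooth function $\zeta$ equal to $1$ on $Q$ and to $0$ on $Q'$. Define
$$F(x,w)=\zeta(w)\sum_{k=1}^K\psi(x-o_{k-1})\big(o_k+F_k(x-o_{k-1},w)\big).\tag{4.8}$$
Then $F$ is $C^r$, and $S_0^k=o_k+\xi_k$ on $Q^k$ for $k\le K$.

**Lemma 4.4.** *If a filling program exists, then so does a model as in Theorem 2.3(i).*

*Proof.* Use (4.8) with noise uniform on $Q\cup Q'$, so that H1 holds. A control in $Q'$ sends every state to $0$. Every control sends the ball of radius $R$ around $o_K$ to $0$.

On each connected component of $(Q\cup Q')^k$, we therefore have $S_0^k=o_j+\xi_j(w_{k-j+1:k})$ for a fixed $j\le K$. By (a), $(\mathrm R_0)$ fails. By (F2), the rank condition fails at every globally attracting state.

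From any state, the chain moves to $0$ with probability at least $1/2$. By (b), inequality (2.1) holds with $k=K+1$ and $\mathsf C=o_K+[0,1]^n$. Moreover, $\mathsf C\subset A_+(x)$ for every $x$. ∎

#### 4.3.2 A map of rank one onto a Cantor set of segments

The next lemma is the building block. It uses $j+2$ coordinates of memory to produce a map of rank one whose image contains the product of an interval and a Cantor set.

**Lemma 4.5.** *Let $j\ge1$ and $b>2r$ be integers. Put $B=2^b$ and $L=b+j(b-2)$, and let $A>B^r$. There are $C^r$ maps $g_1,\dots,g_L:\mathbb R\to\mathbb R^{j+2}$ and $\eta:\mathbb R^{j+2}\to\mathbb R$ with the following properties. For $u\in\mathbb R^L$, write*
$$(Y_0,\dots,Y_j,\theta)=\sum_{l=1}^Lg_l(u_l),\qquad X=Y_0+\theta,\qquad h=\eta(Y,\theta).$$

*(i) At every $u$, $Dh(u)$ is a multiple of $DX(u)$.*

*(ii) If $u$ is uniform on $\mathsf D_2^L$, then $X$ is uniform on $[0,1]$ and $h=\sum_{i\ge1}A^{-i}\mu_i$. The $\mu_i$ are uniform on $\{0,\dots,2^{j(b-2)}-1\}$, and $X,\mu_1,\mu_2,\dots$ are independent.*

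*Proof. Step 1: the digits.* Let $\bar a\in\{0,1\}$ denote the parity of $a$. Consider the set of integer vectors
$$\Delta=\{(a,\ 2\bar a+4c_1,\ \dots,\ 2\bar a+4c_j):\ 0\le a<B,\ 0\le c_\nu<B/4\}\subset[0,B-1]^{1+j}.$$
Expanding $a$ and the $c_\nu$ in binary gives vectors $e_1,\dots,e_L$, with nonnegative entries, such that $(s_l)\mapsto\sum_ls_le_l$ is a bijection from $\{0,1\}^L$ onto $\Delta$.

Let $\Gamma=\Delta+B\mathbb Z^{1+j}$. Every $\gamma\in\Gamma$ satisfies $\gamma_\nu\equiv2\gamma_0\pmod4$ for $1\le\nu\le j$. Distinct points of $\Gamma$ are therefore at distance at least $2$ in the supremum norm. Define $\mu=\sum_\nu c_\nu(B/4)^{\nu-1}$ on $\Delta$, and extend it periodically to $\Gamma$.

*Step 2: the maps.* Let $\chi$ be smooth, equal to $1$ on $[0,1]^{1+j}$ and supported in $(-\frac12,\frac32)^{1+j}$. Let $\beta$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
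$$\Lambda(y,\theta)=\sum_{\gamma\in\Gamma}\mu(\gamma)\,\chi(y-\gamma)\,\beta(y_0-\gamma_0+\theta).$$
The summands have disjoint supports, so $\Lambda$ and each of its derivatives are bounded. Also, $\Lambda(y,\theta)=0$ when $\theta\ge5/2$. Define
$$g_l=\Big(\sum_{i\ge1}B^{-i}\sigma_i\,e_l,\ \ 3\sum_{i\ge1}B^{-i}\omega_i\Big),\qquad \eta(y,\theta)=\sum_{i\ge1}A^{-i}\Lambda(B^iy,B^i\theta).$$
These series converge in $C^r$, because $B>4^r$ and $A>B^r$.

*Step 3: the rank.* Fix $u$ and $i$, and let $h_i=\Lambda(B^iY,B^i\theta)$. If $B^i\theta(u)\ge3$, then $h_i$ vanishes near $u$.

Suppose instead that $B^i\theta(u)<3$. Then $\omega_{i'}(u_l)<1$, and hence $u_l\in V_{i'}$, for all $i'\le i$ and all $l$. The vectors $d_{i'}=\sum_l\sigma_{i'}(u_l)e_l$ with $i'\le i$ are therefore constant near $u$ and belong to $\Delta$. Thus
$$\gamma=\sum_{i'\le i}B^{i-i'}d_{i'}$$
is constant near $u$ and belongs to $\Gamma$. For $i'>i$, the vector $d_{i'}$ always lies in $[0,B-1]^{1+j}$, so $B^iY-\gamma\in[0,1]^{1+j}$. Consequently, near $u$,
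$$h_i=\mu(d_i)\,\beta(B^iX-\gamma_0).\tag{4.9}$$

In both cases, $h_i$ is locally a function of $X$ alone. Differentiating $h=\sum_iA^{-i}h_i$ term by term proves (i).

*Step 4: the law.* On $\mathsf D_2^L$ we have $\theta=0$, so (4.9) gives $h_i=\mu(d_i)$ for every $i$. The $d_i$ are i.i.d. and uniform on $\Delta$. The base-$B$ digits of $X$ are their parameters $a$, whereas $\mu(d_i)$ encodes only the parameters $c_\nu$. This proves (ii). ∎

#### 4.3.3 Reusing the memory

Once $X$ and $h$ have been computed, the memory can be erased and used again. Each repetition has one coordinate fewer at its disposal, which produces the quadratic sum $\ell_\rho$.

*Proof of Theorem 2.3.* Let $1\le\rho\le n-3$ and $b>2r$. Put
$$B=2^b,\qquad M_s=(b-2)\ell_s,\qquad A=\max\{2^{M_\rho},\,2B^r\}.$$
We define a program in $\rho$ stages, using only the first coordinate of each control. At the start of stage $s$, the coordinates $x_s,\dots,x_{n-1}$ are zero. Apply Lemma 4.5 with $j=n-s-2$, and proceed as follows.

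1. In $L$ steps, add $g_1(u_1),\dots,g_L(u_L)$ to $(x_s,\dots,x_{n-1})$, where the $u_l$ are new controls. These coordinates now hold $(Y,\theta)$. Denote the corresponding values of $X$ and $h$ by $X^{(s)}$ and $h^{(s)}$.
2. In one more step, replace $x_s$ by $X^{(s)}$, add $2^{M_{s-1}}h^{(s)}$ to $x_n$, and set $x_{s+1},\dots,x_{n-1}$ to zero.

By Lemma 4.5(i), at every time the differential of $x_n$ is a combination of the differentials of the $X^{(s)}$ already computed. These are stored among $x_1,\dots,x_{n-1}$, so (a) holds. For the same reason, the final state has rank at most $\rho$.

Let the controls be uniform on $\mathsf D_2$. By Lemma 4.5(ii), the final state is
$$\Big(X^{(1)},\dots,X^{(\rho)},0,\dots,0,\ \sum_{i\ge1}A^{-i}\mu_i^*\Big),\qquad \mu_i^*=\sum_{s=1}^\rho2^{M_{s-1}}\mu_i^{(s)}.$$
The $X^{(s)}$ are uniform on $[0,1]$, the $\mu_i^*$ are uniform on $\{0,\dots,2^{M_\rho}-1\}$, and all these variables are independent.

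By compactness, the image of the final state contains $[0,1]^\rho\times\{0\}\times E$. Here $E$ is the set of numbers in $[0,1]$ having a base-$A$ expansion with digits less than $2^{M_\rho}$. This product has Hausdorff dimension
$$\rho+\frac{M_\rho\log2}{\log A}=\rho+\min\Big\{1,\ \frac{(b-2)\ell_\rho}{br+1}\Big\}.$$
Taking $b$ large, and using (4.8) with noise uniform on $Q$, proves (ii).

Now suppose that $r<\binom{n-2}{2}=\ell_{n-3}$, and take $\rho=n-3$. For large $b$ we have $A=2^{M_\rho}$, so $x_n$ is uniform on $[0,1]$. Add two steps that copy new controls into $x_{n-2}$ and $x_{n-1}$, and let these controls be uniform on $[0,1]$. Property (a) is preserved, and (b) now holds. Lemma 4.4 proves (i) in this case.

If $r<(n+p)/2$, then (i) follows from Lemma 4.4 and Proposition A.2 below. This completes the proofs of Theorems 2.3 and 2.1. ∎

## Appendix A. Additional proofs

An *$(M,B)$-set* is a Cantor set built from $[0,1]$ by keeping $M$ closed subintervals of each interval, so that distinct intervals of generation $i$ are at distance at least $B^{-i}$. Digits are defined as in Section 4.1. For example, $\mathsf D_M$ is an $(M,B)$-set whenever $B\ge2M$. The following lemma is Kaufman's construction [10], with parameters.

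**Lemma A.1.** *Let $E_1,\dots,E_q$ be $(M,B)$-sets with $B\ge4$. Let $A>B^r$ and $v:\{0,\dots,M-1\}^q\to\mathbb R^2$. There is a $C^r$ map $\kappa:\mathbb R^q\to\mathbb R^2$, of rank at most one everywhere, such that*
$$\kappa(e)=\sum_{i\ge1}A^{-i}v(d_i(e))\quad\text{for }e\in E_1\times\dots\times E_q,$$
*where $d_i(e)$ is the vector of the $i$-th digits of the coordinates of $e$.*

*Proof.* Use the supremum norm. For each product $Q$ of intervals of generation $i$, let $d_Q$ be its vector of $i$-th digits. Choose a smooth function $\chi_Q$ equal to $1$ within distance $B^{-i}/6$ of $Q$, supported within distance $B^{-i}/3$, and with derivatives of order $\nu$ of size $O(B^{i\nu})$. Set
$$\kappa=\sum_{i\ge1}A^{-i}\sum_{Q\text{ of generation }i}v(d_Q)\chi_Q .$$
Within a generation the supports are disjoint. Hence the series converges in $C^r$ and takes the stated values.

If $Q'\subsetneq Q$, then $\chi_Q=1$ near the support of $\chi_{Q'}$. If neither box contains the other, their supports are disjoint. At any point, at most one $\chi_Q$ therefore has a nonzero differential, so $D\kappa$ has rank at most one. ∎

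**Proposition A.2.** *If $n\ge2$ and $2r+1\le n+p$, a filling program exists.*

*Proof.* Put
$$M=4^{r+2},\qquad M'=M^r,\qquad A_1=2(2M)^r,\qquad A_2=(M')^{r+1/2}.$$
Then $A_1\ge2M'$, and $A_2$ is an integer greater than $A_1^r$. The set $E=\{\sum_{i\ge1}2d_iA_1^{-i}:0\le d_i<M'\}$ is an $(M',A_1)$-set.

Apply Lemma A.1 to $\mathsf D_M^{2r}$, with $B=2M$, $A=A_1$ and a bijection $v$ onto $\{0,2,\dots,2M'-2\}^2$. The resulting map $\kappa_1$ sends the uniform law to the law on $E^2$ with i.i.d. uniform digits.

Apply the lemma again to $E^2\times\mathsf D_{M'}^{2r-1}$, with $B=A_1$, $A=A_2$ and a bijection $v$ onto $\{0,\dots,A_2-1\}^2$. The resulting map $\kappa_2$ sends the law with i.i.d. uniform digits to the uniform law on $[0,1]^2$.

The program is as follows, where $w$ denotes the current control.

1. Copy new scalar controls into $x_1,\dots,x_{n-1}$.
2. Replace the state by $(\kappa_1,0,\dots,0)$, with $\kappa_1$ evaluated at $2r$ of the $n+p-1$ numbers $(x_1,\dots,x_{n-1},w)$.
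3. Copy new scalar controls into $x_3,\dots,x_n$.
4. Replace the state by $(\kappa_2,0,\dots,0)$, with $\kappa_2$ evaluated at $x_1,x_2$ and $2r-1$ of the $n+p-2$ numbers $(x_3,\dots,x_n,w)$.
5. Copy new scalar controls into $x_3,\dots,x_n$.

During step 1, $x_n=0$. Afterwards, $(x_1,x_2)$ has rank at most one. Thus (a) holds.

For (b), let the scalar controls read by $\kappa_1$ range over $\mathsf D_M$, the new ones read by $\kappa_2$ over $\mathsf D_{M'}$, and all others over $[0,1]$. The product of these sets is compact and has positive measure. Under its uniform law, the final state is uniform on $[0,1]^n$. ∎
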